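# Approximation Guarantees for Quadratic Constraint Certificates of Uncertain Systems with Neural Network Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the conservatism of the linear matrix inequalities (LMIs) that certify ellipsoidal regions of attraction for uncertain systems with neural network controllers. The plant is a discrete-time linear system of order $n$, with symmetric polyhedral constraints and any number of norm-bounded, time-varying dynamic uncertainty blocks. The benchmark is the set of states from which some causal controller robustly meets the constraints with uniformly bounded signals. Reduce the uncertainty bound by a fixed factor $\gamma<1$, and suppose that the stability LMI is then feasible. We prove that each bounded part of the benchmark is covered by an $O(n^{3/2}\sqrt{\log n})$ dilation of one ellipsoid certified for a linear state feedback. The exponent $3/2$ is optimal, and a ReLU network with $O(n)$ neurons exhibits the gap. Every factor above $2n/(1-\gamma)$ suffices for a single uncertainty block, or for a fixed loop. The latter bound compares the sector LMI of a given network with the exact safe set of its widened dynamic sector model, whatever the depth and width.

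## I. Introduction

A neural network (NN) controller can be used safely only on a set of states where its behavior has been certified. When the certified set is small, the designer needs to know why. The plant may be hard to control, the network may be poor, or the certificate may be conservative. A sufficient condition alone cannot separate these causes.

Quadratic constraints (QCs) on activation functions lead to tractable certificates [2]. Yin, Seiler and Arcak [1] combine local sector QCs, integral quadratic constraints (IQCs) [3] and off-by-one constraints [4] to compute ellipsoids inside the robust region of attraction (ROA). Richer multipliers are developed in [5], [6]. The work [7] uses polynomial certificates and shows that exact stability verification is undecidable. Branch-and-bound verification with retraining in [8] yields volumes up to 78 times those of an LMI baseline. These works do not bound how much of the robust ROA the LMI can miss.

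We give such bounds for linear time-invariant (LTI) plants of order $n$ with symmetric polyhedral constraints and block-diagonal, norm-bounded dynamic uncertainty. Let $\mathcal R$ be the set of states from which some controller keeps the system safe and uniformly bounded for uncertainty of gain one. We certify gain $\gamma<1$, and assume that the stability LMI is feasible at that level. The table gives the dilation of a certified ellipsoid needed to cover a bounded subset of $\mathcal R$.

| Setting | Upper bound (Theorem 1) | Worst-case lower bound (Theorems 2, 3) |
|---|---|---|
| Fixed loop, any number of blocks | $2n/(1-\gamma)$ | $\gamma^2n/(8(1-\gamma))$, for $4\mid n$ |
| Free controller, one block | $2n/(1-\gamma)$ | not studied here |
| Free controller, any number of blocks | $O(n^{3/2}\sqrt{\log n})$, for fixed $\gamma$ | $\gamma^2(n-1)^{3/2}/12$, for odd $n$ |

There are three contributions. First, the upper bounds depend only on $n$ and $\gamma$. They do not depend on conditioning, time scales, or the numbers of blocks and constraints. Second, we determine the exponent $3/2$ for the price of requiring a certificate. A small ReLU network exhibits this gap. No network closes it when certified by the sector, off-by-one and interval bounds of [1] with constant uncertainty multipliers. Third, the same ReLU network enlarges the true robust safe region by a factor of order $n$, in one direction, over every stabilizing LTI state-feedback controller.

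The closest earlier results concern stability without constraints. Constant scalings are exact for time-varying structured uncertainty [9], [10], and nonlinear feedback gives no advantage in several robust stabilization problems [11], [12]. These results do not compare the sizes of safe regions. Reference [13] separates a saturating network from linear controllers in the discounted cost of a scalar plant. The synthesis LMI used below is standard [14], [15]. John's theorem [16] approximates a symmetric convex body by an ellipsoid, but gives that ellipsoid no dynamical property.

Our proof turns a solution of the dual semidefinite program into a perturbation that defeats every controller. It borrows the transfer of energy between time intervals from [9], [10], a contraction factorization from [18], and a Hankel estimate from [19]. The main new steps are an energy bound valid against nonlinear controllers (Lemma 4) and a construction of test signals by time scale (Lemma 3).

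Section II defines the certificate and relates it to NN controllers. Section III proves the upper bounds. Section IV gives the examples behind the lower bounds.

*Notation:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm and $\|\cdot\|_F$ the Frobenius norm. For a sequence, $\|p\|_2$ is its $\ell_2$ norm and $\|p\|_I$ its $\ell_2$ norm on the interval $I$. A superscript $+$ denotes the next time step. For $P\succ0$, let $\mathcal E(P):=\{x:x^\top Px\le1\}$. The symbol $C_0$ denotes an absolute constant that may change between statements.

## II. Certified Ellipsoids

### A. Problem Formulation

The plant has state $x\in\mathbb R^n$ and input $u\in\mathbb R^m$. With $z:=(x,u)$, it is

$$
\begin{bmatrix}x^+\\ p\end{bmatrix}=Gz+Hq,\qquad
G=\begin{bmatrix}A&B_2\\ C&D_2\end{bmatrix},\quad
H=\begin{bmatrix}B_1\\ D_1\end{bmatrix}. \tag{1}
$$

The case $m=0$ describes a loop that is already closed. The signals $p=(p^1,\dots,p^r)$ and $q=(q^1,\dots,q^r)$ have $r\ge1$ blocks of arbitrary sizes, and $H=[H_1\ \cdots\ H_r]$ accordingly. The constraints are finitely many inequalities

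$$
|h_i^\top z|\le1. \tag{2}
$$

Let $\mathcal S$ be the set of perturbations $q^j=\Delta_j(p^j)$ in which each $\Delta_j$ is linear, strictly causal, possibly time-varying, and of $\ell_2$ gain at most one. A *controller* is any deterministic rule that computes $u(k)$ from $x(0),q(0),\dots,q(k-1)$. This includes all nonlinear, dynamic and time-varying state feedbacks.

**Definition 1.** The *robust safe set* $\mathcal R$ consists of the initial states for which there are a controller and a constant $b$ such that (2) and $|z(k)|+|p(k)|\le b$ hold for all $k\ge0$ and all $\Delta\in\mathcal S$.

Convergence is not required, and the controller may depend on the initial state. Thus $\mathcal R$ contains the constrained robust ROA of every controller whose signals are bounded uniformly in $\Delta$. That bound is automatic if (2) defines a bounded set and $D_1=0$. Admitting nonlinear perturbations can only shrink $\mathcal R$, so our upper bounds also hold in that case.

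### B. Lyapunov Condition

Fix $\gamma\in(0,1)$.

**Definition 2.** The ellipsoid $\mathcal E(P)$ is *$\gamma$-certified* if there are a gain $K$ and multipliers $\lambda_j>0$ such that, with $u=Kx$ and $V(x)=x^\top Px$, the constraints (2) hold on $\mathcal E(P)$ and

$$
V(x^+)-V(x)+\sum_j\lambda_j\big(\gamma^2|p^j|^2-|q^j|^2\big)<0\qquad\forall(x,q)\ne0. \tag{3}
$$

Summing (3) over time shows that $\mathcal E(P)$ lies in the constrained robust ROA for all causal, well-posed perturbations whose blocks have gain at most $\gamma$.

**Assumption 1.** Inequality (3) has a solution $P\succ0$, $K$, $\lambda>0$. Equivalently, some ellipsoid, however small, is $\gamma$-certified.

Set $Q=P^{-1}$ and $\mu_j=1/(\gamma^2\lambda_j)$. Inequality (3) says that a scaled closed-loop matrix has norm below one. The same statement for its transpose is

$$
GZG^\top+\gamma^2\sum_j\mu_jH_jH_j^\top\prec\operatorname{diag}(Q,\mu_1I,\dots,\mu_rI), \tag{4}
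$$

where $Z=\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]Q\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]^\top$. The constraints become $h_i^\top Zh_i\le1$.

We may let $Z$ be any positive semidefinite matrix with upper left block $Q$. Indeed, if its lower left block is $Y$, then $K=YQ^{-1}$ gives a matrix of the required form that is no larger than $Z$.

### C. NN Controllers: Reduction to a Linear Gain

Definition 2 uses linear gains. We show that it covers the regions that the method of [1] certifies for networks, when the uncertainty multipliers are constant.

Consider a feedforward NN $\pi$ with $\pi(0)=0$. Activations may differ between neurons, so actuator saturation can be included as a last hidden layer. A box for the first-layer inputs, symmetric about equilibrium, is propagated by interval arithmetic. We assume that the resulting input intervals have positive length.

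Let $v_i,w_i$ be the deviations of the input and output of neuron $i$ from equilibrium. On its interval, the neuron has sector bounds $[\alpha_i,\beta_i]$ and slope bounds $[\alpha_i',\beta_i']$. The sector and off-by-one terms of [1] are

$$
(w_i-\alpha_iv_i)(\beta_iv_i-w_i),\qquad (w_i-\alpha_i'v_i)(\psi_i-\psi_i^+),\quad \psi_i^+:=w_i-\beta_i'v_i. \tag{5}
$$

Suppose that each constraint in (2) involves only $x$ or only $u$. An *interval QC certificate* is a positive definite quadratic form $V(x,\psi)$ with the following properties:

- Inequality (3), with nonnegative multiples of (5) added on the left, holds for all nonzero $(x,\psi,w,q)$.
- The first-layer box and the state constraints are respected on $\{V\le1\}$.
- The input constraints hold for every value of the last hidden layer in its propagated box.

**Lemma 1.** The region $\{x:V(x,0)\le1\}$ of an interval QC certificate is contained in a $\gamma$-certified ellipsoid.

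*Proof.* Take the secant slopes $w_i/v_i$ on the interval of neuron $i$, and let $\kappa_i$ be the point of least modulus in their closed convex hull. It belongs to both $[\alpha_i,\beta_i]$ and $[\alpha_i',\beta_i']$. Substituting $w_i=\kappa_iv_i$ turns $\pi$ into a gain $K$.

If the input interval of neuron $i$ contains $[-\varrho,\varrho]$, its output interval contains $[-|\kappa_i|\varrho,|\kappa_i|\varrho]$. This is clear for $\kappa_i=0$. Otherwise all secant slopes have one sign and modulus at least $|\kappa_i|$. By induction over layers, the propagated boxes of the linear network lie inside those of $\pi$. Hence $Kx$ meets the input constraints whenever the first-layer box is respected.

After substitution the sector terms are nonnegative. If $\kappa_i<\beta_i'$, put $c_i=(\kappa_i-\alpha_i')/(\beta_i'-\kappa_i)\ge0$. The off-by-one term is then

$$
c_i\psi_i^+(\psi_i^+-\psi_i)\ge\tfrac{c_i}{2}\big((\psi_i^+)^2-\psi_i^2\big).
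$$

If $\kappa_i=\beta_i'$, restrict to the invariant subspace $\psi_i=0$, where that term vanishes. Adding suitable nonnegative multiples of $\psi_i^2$ to $V$ therefore gives a form $V'$ that satisfies (3).

The form $\tilde V(x)=\min_\psi V'(x,\psi)$, with the minimum over this subspace, also satisfies (3). Its unit sublevel set contains $\{x:V(x,0)\le1\}$ and lies in the projection of $\{V\le1\}$. ∎

A related limitation of the circle criterion in saturated control appears in [17].

## III. Robust Approximation Analysis

Assumption 1 holds throughout this section.

### A. Dual Representation: Isolation of a Contraction

Fix finitely many points $x^{(l)}\in\mathcal R$, their controllers, and a common bound $b>0$. Append to (2) the bound $b$ on each coordinate of $z$. This keeps the points in $\mathcal R$, only makes certification harder, and ensures that the $h_i$ span $\mathbb R^{n+m}$.

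Let $t_*$ be the infimum of $t$ over $Z\succeq0$ and $\mu\ge0$, subject to the nonstrict form of (4) and

$$
h_i^\top Zh_i\le t,\qquad Q\succeq x^{(l)}x^{(l)\top}\qquad\forall i,l. \tag{6}
$$

By Assumption 1 and a small perturbation, (4) has a solution with $Z\succ0$. A large multiple of it is strictly feasible for this program.

If $\rho^2>t_*$, add a small multiple of that solution to a nearly optimal point and divide by $\rho^2$. The result is a $\gamma$-certified ellipsoid $\mathcal E$ with $x^{(l)}\in\rho\mathcal E$ for all $l$. Our task is thus to bound $t_*$.

By strong duality, $t_*$ is the supremum of $\sum_lx^{(l)\top}S_lx^{(l)}$ over $S_l\succeq0$, $\Pi\succeq0$ and probability vectors $\omega$ satisfying

$$
G^\top\Pi G+W\succeq\operatorname{diag}(\Pi_{00}+S,\,0),\qquad
\operatorname{tr}\Pi_{jj}\le\gamma^2\operatorname{tr}(H_j^\top\Pi H_j)\quad(1\le j\le r). \tag{7}
$$

Here $S=\sum_lS_l$ and $W=\sum_i\omega_ih_ih_i^\top$, and $\Pi$ is partitioned like $(x^+,p^1,\dots,p^r)$.

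Adding a small number to each $\omega_i$ and renormalizing all dual variables changes the objective arbitrarily little. It therefore suffices to bound the objective when $W\succ0$ and the first inequality in (7) is strict. Fix such a dual point.

Factor $\Pi=L^\top L$ with $L=[L_0\ L_1\ \cdots\ L_r]$. Put $F_j=LH_j$ and $R=(\Pi_{00}+S)^{1/2}$. The second condition in (7) reads

$$
\ell_j:=\|L_j\|_F\le\gamma\|F_j\|_F. \tag{8}
$$

Define $\sigma=LGz$ and $y=W^{1/2}z$. Note that (2) implies $|y|\le1$.

The first condition in (7) gives $|Rx|^2\le\theta^2(|\sigma|^2+|y|^2)$ for some $\theta<1$. Hence there are matrices $M,N$ with

$$
Rx=M\sigma+Ny\quad\forall z,\qquad \|[M\ N]\|\le\theta. \tag{9}
$$

Since $|Rx|^2=|L_0x|^2+|S^{1/2}x|^2$, there are likewise matrices $J,O,E_l$ with

$$
L_0=JR,\quad S_l^{1/2}=E_lOR,\quad J^\top J+O^\top O\preceq I_n,\quad \sum_lE_l^\top E_l\preceq I_n. \tag{10}
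$$

Set $T=MJ$ and $\Theta=JM$. Both have norm at most $\theta$. Telescoping sums give

$$
\sum_{k\ge0}T^{k\top}O^\top OT^k\preceq I_n,\qquad
\sum_{k\ge0}T^kNN^\top T^{k\top}\preceq I_n. \tag{11}
$$

By (1), $\sigma=L_0x^++\sum_j(L_jp^j-F_jq^j)$. Together with (9), this shows that every trajectory, under any controller, satisfies

$$
\sigma(k)=\Theta\sigma(k+1)+JNy(k+1)+\sum_j\big(L_jp^j(k)-F_jq^j(k)\big). \tag{12}
$$

Similarly, every bounded trajectory with $q=0$ satisfies

$$
Rx(0)=\sum_{k\ge0}T^k\Big(Ny(k)+M\sum_jL_jp^j(k)\Big). \tag{13}
$$

The next lemma is a form of the Hankel estimate in [19].

**Lemma 2.** If a matrix $O'$ satisfies $\sum_k\|O'T^k\|_F^2\le n$, then $\sum_k\|O'T^kN\|_F\le2n$.

*Proof.* We have $\|O'T^{i+i'}N\|_F\le\|O'T^i\|_F\|T^{i'}N\|_F$. Sum over $i$, first with $i'=i$ and then with $i'=i+1$. Each sum is at most $n$ by Cauchy–Schwarz and (11). ∎

### B. Test Signals: Separation of Time Scales

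We will probe (12) with signals $\Theta^{k\top}\eta$. To exploit (8) in all blocks at once, these signals must together excite all directions almost equally. Their pairing with the bounded signal $y$ must also be small. The next lemma provides both properties.

For a real $d\times d$ matrix $X$ with $\|X\|<1$, define

$$
f(\eta):=\sum_{k\ge0}\big(|X^k\eta|^2-|X^{k+1}\eta|^2\big)^{1/2}.
$$

Call a finite family $\{\eta_i\}$ *$\varepsilon$-balanced* for $X$ if

$$
(1-\varepsilon)^2I\preceq\Gamma:=\sum_i\sum_{k\ge0}X^k\eta_i\eta_i^\top X^{k\top}\preceq(1+\varepsilon)^2I.
$$

**Lemma 3.** For $0<\varepsilon<1$ there is an $\varepsilon$-balanced family with

$$
\sum_if(\eta_i)\le C_0\,\varepsilon^{-2}d\sqrt{\log(2d/\varepsilon)}.
$$

*Proof.* Put $\Lambda=\lceil16/\varepsilon^2\rceil$ and $\kappa=2\Lambda d^2$. For $s\in\mathbb Z$, let $P_s$ be the orthogonal projector onto the real spectral subspace of $X$ for the eigenvalues with $1-|\lambda|>\kappa^{-s}$. These subspaces are invariant and nested. We have $P_s=0$ for $s\le0$, and $P_s=I$ for large $s$.

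*Step 1: a lifetime estimate.* We claim that

$$
\sum_{k\ge0}|P_sX^k\eta|^2\le3d\kappa^s|\eta|^2\qquad\forall\eta. \tag{14}
$$

Use a complex Schur basis in which $X$ is upper triangular and its diagonal has nondecreasing modulus. Then $P_s$ selects leading coordinates.

Write $\chi(k)=X^k\eta$. Fix a coordinate $j$ with eigenvalue $\lambda$, and put $\varrho(k)=\sum_{i>j}|\chi_i(k)|^2$. Write $\chi_j(k+1)=\lambda\chi_j(k)+v(k)$. The trailing principal submatrix of $X$ is a contraction, so

$$
|\lambda c+v(k)|^2-|c|^2\le\varrho(k)-\varrho(k+1)\qquad\forall c\in\mathbb C.
$$

The maximum of the left side is $|v(k)|^2/(1-|\lambda|^2)$. Hence $\|v\|_2^2\le(1-|\lambda|^2)\varrho(0)$, and

$$
\|\chi_j\|_2\le\frac{|\chi_j(0)|}{\sqrt{1-|\lambda|^2}}+\frac{\|v\|_2}{1-|\lambda|}\le\frac{\sqrt3\,|\eta|}{\sqrt{1-|\lambda|}}.
$$

Squaring and summing over the selected coordinates proves (14).

*Step 2: the family.* Define

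$$
\Omega_s=P_{s+\Lambda}-P_s,\quad d_s=\operatorname{rank}\Omega_s,\quad X_s=\Omega_sX\Omega_s,\quad U_s=(\Omega_s-X_sX_s^\top)^{1/2}.
$$

Then $\sum_s\Omega_s=\Lambda I$, and invariance gives $\Omega_sX^kU_s=X_s^kU_s$. On the range of $\Omega_s$, the eigenvalues of $X_s$ satisfy $1-|\lambda|\le\kappa^{-s}$. Since $\|X_s\|_F^2$ is at least the sum of their squared moduli,

$$
\|U_s\|_F^2\le2d_s\kappa^{-s}. \tag{15}
$$

The family consists of the vectors $\Lambda^{-1/2}U_se$, where $s\in\mathbb Z$ and $e$ runs through an orthonormal basis of the range of $\Omega_s$. It has $\Lambda d$ members.

*Step 3: balance.* Put $\Psi_s=P_s-XP_sX^\top\succeq0$. Invariance gives

$$
\Omega_s\Psi_{s+\Lambda}\Omega_s=U_s^2,\qquad P_s\Psi_{s+\Lambda}P_s\preceq\Psi_s,\qquad\Psi_sP_s=\Psi_s.
$$

Thus, for any vector $v$,

$$
|U_sv|=|\Psi_{s+\Lambda}^{1/2}(v-P_sv)|\le|\Psi_{s+\Lambda}^{1/2}v|+|\Psi_s^{1/2}v|.
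$$

Since $\sum_kX^k\Psi_sX^{k\top}=P_s$, it follows that

$$
\sum_kX^kU_s^2X^{k\top}\preceq4I. \tag{16}
$$

For a unit vector $v$, the number $(v^\top\Gamma v)^{1/2}$ is the $\ell_2$ norm, over $(s,k)$, of the array $\Lambda^{-1/2}v^\top X^kU_s$. Split this array into three using

$$
X^kU_s=\big[\Omega_s+(P_s-P_{s-1})+P_{s-1}\big]X^kU_s.
$$

The first part has squared norm $\Lambda^{-1}\sum_s|\Omega_sv|^2=1$, by telescoping. The second has squared norm at most $4/\Lambda$, by (16). The third has squared norm at most $6d^2/\kappa=3/\Lambda$, by (14) and (15). Therefore $(v^\top\Gamma v)^{1/2}$ differs from one by at most $4/\sqrt\Lambda\le\varepsilon$.

*Step 4: cost.* Let $\eta$ be a member with index $s$. Put

$$
\phi_k^2=|X^k\eta|^2-|X^{k+1}\eta|^2,\qquad g(\eta)=\sum_k|X^k\eta|^2,\qquad\tau=3d\kappa^{s+\Lambda}.
$$

The orbit of $\eta$ stays in the range of $P_{s+\Lambda}$, so (14) gives $\sum_{k\ge i}|X^k\eta|^2\le\tau|X^i\eta|^2$. Summation by parts yields

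$$
\sum_k\phi_k^2=|\eta|^2,\qquad\sum_k(k+1)\phi_k^2=g(\eta),\qquad\sum_k(k+1)^2\phi_k^2\le2\tau g(\eta).
$$

Apply Cauchy–Schwarz with weights $\kappa^s+(k+1)+(k+1)^2/\tau$. Their reciprocals sum to at most

$$
\int_0^\infty\frac{dt}{\kappa^s+t+t^2/\tau}\le1+\log(1+3d\kappa^\Lambda)=:\Xi.
$$

Hence $f(\eta)^2\le\Xi\,(\kappa^s|\eta|^2+3g(\eta))$. Summing with (15) gives

$$
\sum_if(\eta_i)^2\le\Xi\,(2d+3\operatorname{tr}\Gamma)\le14d\,\Xi.
$$

There are $\Lambda d$ members, so $\sum_if(\eta_i)\le d\sqrt{14\Lambda\Xi}$. Finally, $\Xi\le C_0\Lambda\log(\Lambda d)$. ∎

### C. Energy Bound

Fix one of the initial states $x^{(l)}$ and its controller. A *schedule* consists of finitely many consecutive finite intervals $I_0,\dots,I_t$, starting at time zero, and a signal $q$. The signal vanishes on $I_0$ and after $I_t$, and satisfies

$$
\|q^j\|_{I_{i+1}}\le\|p^j\|_{I_i}\qquad\forall j,\ 0\le i<t,
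$$

where $p$ is the closed-loop response to $q$.

Every schedule is generated by some $\Delta\in\mathcal S$. Take $\Delta_j$ to be the sum over $i$ of the least-norm linear maps sending $p^j|_{I_i}$ to $q^j|_{I_{i+1}}$. These maps are strictly causal contractions with disjoint input supports and disjoint output supports. Consequently, $|y|\le1$ and $|z|+|p|\le b$ along every schedule.

**Lemma 4.** Every schedule satisfies $\Phi:=\sum_j\ell_j\|p^j\|_{I_t}\le\Phi_*$, where one may take

- (a) $\Phi_*=C_0\,n(1-\gamma)^{-3}\sqrt{\log(2n/(1-\gamma))}$ in general;
- (b) $\Phi_*=2n\gamma/(1-\gamma)$ if $r=1$;
- (c) $\Phi_*=\sqrt{2n}\,\gamma/(1-\gamma)$ if $m=0$.

*Proof.* Write $a_j=\|p^j\|_{I_t}$. We extend the schedule by one interval, whose length is determined by an integer $\bar k$. Let $\Phi'$ be the new value of $\Phi$. Below, $o(1)$ tends to zero as $\bar k\to\infty$, uniformly over schedules. In each case we obtain

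$$
(c_1-o(1))\Phi\le c_2\Phi'+c_3+o(1),\qquad c_1>c_2>0. \tag{17}
$$

This implies $\Phi\le c_3/(c_1-c_2)$. Otherwise, for a fixed large $\bar k$, repeated extension would drive $\Phi$ to infinity. That is impossible, since the new intervals have a fixed length and $|p|\le b$.

*One test.* Given a vector $\eta$ and a starting time $k_0$, put $v(k)=\pm\Theta^{k\top}\eta$. Choose the sign so that $v(0)^\top\sigma(k_0)\ge0$. This is possible because $\sigma(k_0)$ depends only on earlier values of $q$. For given $t_j\ge0$, apply

$$
q^j(k_0+k)=t_jF_j^\top v(k),\qquad0\le k<\bar k.
$$

Multiply (12) at time $k_0+k$ by $v(k)^\top$ and sum over $k<\bar k$. The terms in $\sigma$ telescope. If the test is part of a schedule, the terminal term is $O(\theta^{\bar k})$, and so

$$
\sum_{j,k}t_j|F_j^\top v(k)|^2\le\sum_{j,k}v(k)^\top L_jp^j(k_0+k)+\sum_kv(k)^\top JNy(k_0+k+1)+o(1). \tag{18}
$$

*A family of tests.* Let $\{\eta_i\}$ be $\varepsilon$-balanced for $\Theta^\top$, and run its tests one after another. Set

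$$
g_j^2=\sum_i\sum_{k<\bar k}|F_j^\top\Theta^{k\top}\eta_i|^2,\qquad t_j=a_j/g_j,
$$

with $t_j=0$ if $g_j=0$. Block $j$ uses energy at most $a_j^2$, so this extends the schedule.

Balance gives $g_j\ge(1-\varepsilon-o(1))\|F_j\|_F$. Sum (18) over the family and use (8) and Cauchy–Schwarz:

$$
\Big(\frac{1-\varepsilon}{\gamma}-o(1)\Big)\Phi\le(1+\varepsilon)\Phi'+\Upsilon+o(1). \tag{19}
$$

Here $\Upsilon$ is the sum of all terms containing $y$.

*Case (a).* The subspace $\mathcal H=\operatorname{range}J+\operatorname{range}M^\top$ has dimension at most $2n$ and is invariant under $\Theta^\top$. Both $\Theta^\top$ and $J^\top$ vanish on $\mathcal H^\perp$. Apply Lemma 3 on $\mathcal H$ with $\varepsilon=(1-\gamma)/4$, and add an orthonormal basis of $\mathcal H^\perp$. The resulting family is $\varepsilon$-balanced, and the added vectors contribute nothing to $\Upsilon$.

By (9) and (10), $|N^\top J^\top v|^2\le|v|^2-|\Theta^\top v|^2$. Since $|y|\le1$, Lemma 3 gives

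$$
\Upsilon\le C_0\,n(1-\gamma)^{-2}\sqrt{\log(2n/(1-\gamma))}.
$$

Thus (19) has the form (17) with $c_1-c_2\ge(1-\gamma)/2$. This proves (a).

For the other cases we use the columns $\eta_i$ of $U=(I-\Theta^\top\Theta)^{1/2}$. They form a $0$-balanced family.

*Case (b).* Consider each test separately, and let it use the whole energy $a_1^2$. Extend the schedule by the test that produces the largest norm $a'$ of $p^1$. By (18), for every $i$,

$$
a_1\Big(\sum_{k<\bar k}|\eta_i^\top\Theta^kF_1|^2\Big)^{1/2}
\le a'\Big(\sum_k|\eta_i^\top\Theta^kL_1|^2\Big)^{1/2}+\sum_k|\eta_i^\top JT^kN|+o(1).
$$

Here we used $\Theta^kJ=JT^k$. Take the Euclidean norm over $i$. The last sum contributes at most $\sum_k\|UJT^kN\|_F$. This is at most $2n$ by Lemma 2, because $\sum_k\|UJT^k\|_F^2=\|J\|_F^2\le n$. We obtain (17) with $(c_1,c_2,c_3)=(1/\gamma,1,2n)$.

*Case (c).* Now $z=x$, and $A$ is Schur stable by Assumption 1. Let $B_{1j}$ be the columns of $B_1$ for block $j$, and define

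$$
\Sigma_j=\sum_kA^kB_{1j}B_{1j}^\top A^{k\top},\qquad\mathcal N(h)=\sum_ja_j(h^\top\Sigma_jh)^{1/2}.
$$

The seminorm $\mathcal N$ satisfies $\mathcal N(h_i)\le1$. To see this, extend the schedule over a long interval, taking each $q^j$ of norm $a_j$ and proportional to the time-reversed impulse response from $q^j$ to $h_i^\top x$. The final value of $h_i^\top x$ tends to $\mathcal N(h_i)$.

Let $g$ be a standard Gaussian vector in $\mathbb R^n$. We can write $W^{1/2}g=\sum_ic_i\sqrt{\omega_i}\,h_i$, where $c_i=\sqrt{\omega_i}\,h_i^\top W^{-1/2}g$ and $|c|=|g|$. Hence $\mathcal N(W^{1/2}g)\le|g|$.

For any matrix $Y$, its singular value decomposition and Jensen's inequality give $\mathbb E|Yg|\ge\|Y\|_F\,\mathbb E|g_1|\ge\|Y\|_F/\sqrt2$. This is the Gaussian averaging used in the little Grothendieck inequality [20]. It follows that

$$
\sum_ja_j(\operatorname{tr}W\Sigma_j)^{1/2}\le\sqrt{2n}. \tag{20}
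$$

Run the family of tests, with $\bar k$ steps of $q=0$ before each test. Each test then starts from a state of norm at most $b\|A^{\bar k}\|$, so the free responses contribute $o(1)$ to $\Upsilon$. In the forced responses the signs of the tests cancel. Using $\sum_{i<s}\Theta^{i\top}U^2\Theta^i=I-\Theta^{s\top}\Theta^s$, their contribution equals

$$
\sum_jt_j\sum_{k<\bar k}\operatorname{tr}\Big[F_j^\top\big(\Theta^k-\Theta^{(\bar k-k)\top}\Theta^{\bar k}\big)JN\;W^{1/2}A^kB_{1j}\Big].
$$

By (11), $\sum_k\|F_j^\top\Theta^kJN\|_F^2\le\|F_j\|_F^2$. Cauchy–Schwarz therefore bounds this contribution by

$$
\big(1+\sqrt{\bar k}\,\theta^{\bar k}\big)\sum_jt_j\|F_j\|_F(\operatorname{tr}W\Sigma_j)^{1/2}.
$$

Since $t_j\|F_j\|_F\le(1+o(1))a_j$, inequality (20) gives $\Upsilon\le\sqrt{2n}+o(1)$. Thus (19) yields (17) with $(c_1,c_2,c_3)=(1/\gamma,1,\sqrt{2n})$. ∎

### D. Covering Condition

**Theorem 1.** Consider the plant (1) with constraints (2). Let $\gamma\in(0,1)$, and let Assumption 1 hold. Define

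$$
\rho_*=\begin{cases}\dfrac{2n}{1-\gamma}&\text{if }r=1\text{ or }m=0,\\[3mm]
\dfrac{C_0\,n^{3/2}}{(1-\gamma)^3}\sqrt{\log\dfrac{2n}{1-\gamma}}&\text{otherwise.}\end{cases}
$$

For every bounded set $\mathcal X\subseteq\mathcal R$ and every $\rho>\rho_*$, there is a $\gamma$-certified ellipsoid $\mathcal E$ with $\mathcal X\subseteq\rho\,\mathcal E$.

*Proof.* For each $\delta>0$, the set $\mathcal X$ lies in $1+\delta$ times the symmetric convex hull of a finite subset. To obtain one, take a basis of its span from $\mathcal X$ and add a sufficiently fine net. By Section III-A, it suffices to bound the square root of the dual objective by $\rho_*$.

By (10), that square root is $(\sum_l|E_lORx^{(l)}|^2)^{1/2}$. Substitute (13), using the trajectory from $x^{(l)}$ with $q=0$. Since $|y|\le1$, the terms in $y$ contribute at most

$$
\sum_k\Big(\sum_l\|E_lOT^kN\|_F^2\Big)^{1/2}\le\sum_k\|OT^kN\|_F\le2n,
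$$

by (11) and Lemma 2.

Each initial segment of such a trajectory is a schedule with $t=0$. Lemma 4 gives $\sum_j\ell_j\|p^j\|_2\le\Phi_*$, where blocks with $L_j=0$ are omitted. Also, (11) gives $\sum_k\|OT^kML_j\|_F^2\le\ell_j^2$. Hence

$$
\Big|\sum_j\sum_kOT^kML_jp^j(k)\Big|\le\Phi_*.
$$

Since $\sum_l\|E_l\|^2\le n$, the terms in $p$ contribute at most $\sqrt n\,\Phi_*$. The total $2n+\sqrt n\,\Phi_*$ proves the general bound and the bound for $m=0$.

If $r=1$, apply Cauchy–Schwarz with $E_l$ kept inside the sum. The terms in $p$ then contribute at most

$$
\Big(\sum_{l,k}\|E_lOT^kML_1\|_F^2\Big)^{1/2}\max_l\|p^{1,(l)}\|_2\le\ell_1\max_l\|p^{1,(l)}\|_2\le\Phi_*,
$$

where $p^{1,(l)}$ belongs to the trajectory from $x^{(l)}$. The total is $2n+2n\gamma/(1-\gamma)=2n/(1-\gamma)$. ∎

We now specialize to a given network, with its equilibrium shifted to the origin.

**Corollary 1.** Suppose that the LMIs of [1, Theorem 1] are feasible for an LTI plant of order $n$, a feedforward NN, a first-layer box and sectors $[\alpha_i,\beta_i]$. Replace each neuron by

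$$
w_i=\frac{\alpha_i+\beta_i}{2}\,v_i+\frac{\beta_i-\alpha_i}{2\gamma}\,\Delta_i(v_i),\qquad\Delta\in\mathcal S.
$$

Let $\mathcal R$ be the robust safe set of this model, with the first-layer box as the constraint. For every bounded $\mathcal X\subseteq\mathcal R$ and $\rho>2n/(1-\gamma)$, those LMIs have a solution with $\mathcal X\subseteq\rho\,\mathcal E(P)$.

*Proof.* Put $q^i=w_i-\frac12(\alpha_i+\beta_i)v_i$ and $p^i=(\beta_i-\alpha_i)v_i/(2\gamma)$. The change of variables $(x,w)\mapsto(x,q)$ is invertible because the network is feedforward. It puts the loop in the form (1) with $m=0$. The sector term in (5) equals $\gamma^2(p^i)^2-(q^i)^2$, and strictness of the LMI forces its multiplier to be positive. Thus the LMIs are exactly Definition 2, and Theorem 1 applies. ∎

**Remark 1.** Norm-bounded plant perturbations can be appended as further blocks in Corollary 1. Also, if $\mathcal E(P_0)\subseteq\mathcal R$, Theorem 1 gives a certified $P\preceq\rho^2P_0$. Minimizing the trace, as in [1], therefore gives a value at most $\rho_*^2$ times that of any ellipsoid in $\mathcal R$.

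**Remark 2.** The benchmark uses dynamic, time-varying perturbations. The true ROA of a particular network can be larger than the safe set of its sector model. So can the safe set for only LTI or only memoryless perturbations. We make no claim about those larger sets.

## IV. Examples

### A. Unstable modes with a shared input budget

Let $n=2\nu+1$ and $\delta_j=25^{-j}$. For $j=1,\dots,\nu$, consider

$$
\begin{aligned}
\zeta_j^+&=0,& p^j&=\zeta_j,\\
s^+&=q^1+\dots+q^\nu,& p^{\nu+j}&=s,\\
\xi_j^+&=(1+\delta_j)\xi_j+\delta_ju_j+\sqrt{\delta_j}\,q^{\nu+j}.
\end{aligned} \tag{21}
$$

The only constraint is $\sum_j|u_j|\le6$. Let $e_j$ be the state with $\zeta_j=1$ and all other entries zero.

The following controller gives faster modes priority, in the spirit of nested saturations [21]:

$$
c_j=\max\Big\{0,\ 3-\sum_{i<j}|\xi_i|\Big\},\qquad u_j=-2\operatorname{sat}_{c_j}(\xi_j). \tag{22}
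$$

Here $\operatorname{sat}_c(\xi)=\operatorname{ReLU}(\xi+c)-\operatorname{ReLU}(\xi-c)-c$ clips $\xi$ to $[-c,c]$. Thus (22) is a ReLU network with three hidden layers and $O(n)$ neurons.

**Theorem 2.** The plant (21) satisfies Assumption 1 for every $\gamma\in(0,1)$. Moreover:

(i) From each $e_j$ and for every $\Delta\in\mathcal S$, the network (22) meets the constraint and drives the state to zero, with uniformly bounded signals. In particular, $e_j\in\mathcal R$.

(ii) Let $\mathcal E$ be a $\gamma$-certified ellipsoid, or the region of an interval QC certificate for any feedforward NN. If $\rho\mathcal E$ contains all $e_j$, then $\rho\ge\gamma^2(n-1)^{3/2}/12$.

(iii) Suppose that an internally stabilizing LTI state-feedback controller, of any order, meets the constraint from $e_1/\rho$ for all $\Delta\in\mathcal S$. Then $\rho\ge(n-1)/12$.

*Proof.* The gain $u_j=-2\xi_j$ stabilizes the nominal plant. The transfer from $q$ to $p$ then acts only from the first $\nu$ blocks to the last $\nu$. Constant scalings make its norm less than one, and the bounded real lemma [14] gives Assumption 1.

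(i) The constraint holds because $\sum_j\min\{|\xi_j|,c_j\}\le3$. From the stated initial conditions, $\|s\|_2\le1$ and hence $\|q^{\nu+j}\|_2\le1$. We prove by induction on $j$ that

$$
\sup_k|\xi_j(k)|\le2,\qquad\|\xi_j\|_2\le2\cdot5^j.
$$

By the induction hypothesis, $\sum_{i<j}|\xi_i|$ has $\ell_2$ norm at most $5^j/2$. It therefore exceeds one at no more than $1/(4\delta_j)$ times. At those times the closed-loop coefficient of $\xi_j$ lies in $[1-\delta_j,1+\delta_j]$. At all other times $c_j\ge2$, so the coefficient is $1-\delta_j$ as long as $|\xi_j|\le2$. Now

$$
\Big(\frac{1+\delta_j}{1-\delta_j}\Big)^{1/(4\delta_j)}\le e^{25/48}<2.
$$

Thus, if $|\xi_j|\le2$ before time $k$, then

$$
|\xi_j(k)|\le2\sqrt{\delta_j}\sum_{t<k}(1-\delta_j)^{k-1-t}|q^{\nu+j}(t)|.
$$

Cauchy–Schwarz gives $|\xi_j(k)|\le2$, so this estimate holds for all $k$. Young's inequality gives $\|\xi_j\|_2\le2/\sqrt{\delta_j}$, completing the induction. All states are in $\ell_2$ and hence converge to zero.

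(ii) By Lemma 1 we may assume that $\mathcal E$ is $\gamma$-certified. After scaling, (4) and (6) hold with $t=\rho^2$ and the points $e_j$. Denote diagonal entries of $Z$ by their variables.

The diagonal entry of (4) for $p^j$, $j\le\nu$, gives $\mu_j\ge Z_{\zeta_j}\ge1$. The entry for $s^+$ gives $Z_s\ge\gamma^2\nu$. Evaluating (4) on the vector of ones in the last $\nu$ blocks gives

$$
\sum_j\mu_{\nu+j}\ge\nu^2Z_s\ge\gamma^2\nu^3.
$$

The entry for $\xi_j^+$ gives

$$
\gamma^2\delta_j\mu_{\nu+j}\le Z_{\xi_j}-\Big((1+\delta_j)\sqrt{Z_{\xi_j}}-\delta_j\sqrt{Z_{u_j}}\Big)^2\le\frac{\delta_jZ_{u_j}}{2+\delta_j},
$$

where the last step maximizes over $Z_{\xi_j}$. Hence $\sum_jZ_{u_j}\ge2\gamma^4\nu^3$.

The constraint vectors are $(\pm1,\dots,\pm1)/6$ in the input coordinates. Averaging (6) over their signs gives $\sum_jZ_{u_j}\le36\rho^2$. Therefore $\rho^2\ge\gamma^4\nu^3/18$, which is the claim.

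(iii) Let $g_j$ be the closed-loop impulse response from $q^{\nu+j}$ to $u_j$. We have $g_j(0)=0$, and boundedness of $\xi_j$ forces

$$
\sum_{k\ge1}(1+\delta_j)^{-k}g_j(k)=-\delta_j^{-1/2}.
$$

Cauchy–Schwarz gives $\|g_j\|_2\ge1$.

Start at $e_1/\rho$ and let $\Delta_1$ be a unit delay, so that $s(2)=1/\rho$. Each $q^{\nu+j}$ can then be any signal of norm $1/\rho$ supported after time two. Take these signals proportional to long time-reversed truncations of the $g_j$, aligned at a common final time, and give them independent random signs. At that time $\mathbb E|u_j|\ge(1-o(1))/\rho$ for every $j$. The constraint must hold for all choices of signs, so $\nu/\rho\le6$. ∎

**Remark 3.** Theorems 1 and 2 determine the exponent $3/2$ for each fixed $\gamma$. We do not know whether the factor $\sqrt{\log n}$ is needed. The power of $1-\gamma$ in the general bound is not claimed to be optimal.

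### B. Fixed loop with recirculating energy

Let $n=4\nu$ and $m=0$. For $j=1,\dots,\nu$, let $q^j=(q^j_1,q^j_2)$ and consider

$$
\begin{aligned}
\zeta_j^+&=0,&\hat\zeta_j^+&=\zeta_j+q_1^j,&p^j&=\hat\zeta_j,\\
\xi_j^+&=q^{\nu+j},&\hat\xi_j^+&=\xi_j,&p^{\nu+j}&=\Big(\xi_j,\ \sum_{i\le\nu}q_2^i\Big).
\end{aligned} \tag{23}
$$

The constraints are $|\hat\xi_j|\le1$. Again $e_j$ is the unit vector for $\zeta_j$.

**Theorem 3.** For every $\gamma\in(0,1)$, the loop (23) satisfies Assumption 1, and $e_j\in\mathcal R$ for all $j$. If $\mathcal E$ is $\gamma$-certified and $\rho\mathcal E$ contains all $e_j$, then

$$
\rho\ge\frac{\gamma^2n}{4(1-\gamma^2)}\ge\frac{\gamma^2n}{8(1-\gamma)}.
$$

*Proof.* The state matrix is nilpotent. From zero initial state,

$$
\|p^j\|_2\le\|q^j\|_2,\qquad\|p^{\nu+j}\|_2^2\le\|q^{\nu+j}\|_2^2+\nu\sum_{i\le\nu}\|q^i\|_2^2.
$$

Take $\lambda_{\nu+j}=1$ and $\lambda_j>\gamma^2\nu^2/(1-\gamma^2)$. The bounded real lemma gives Assumption 1.

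Start at $e_j$. Strict causality gives $q(0)=0$, and $q^i\equiv0$ for $i\le\nu$, $i\ne j$. The gain bound on block $j$ gives

$$
\sum_{t\le k}|q^j(t)|^2\le1+\sum_{t<k}q_1^j(t)^2.
$$

Hence $|q_1^j(k)|\le1$ and $\|q_2^j\|_2\le1$. The same cancellation in block $\nu+i$ gives $|q^{\nu+i}(k)|\le1$. Thus $e_j\in\mathcal R$.

Now let $V,\lambda$ certify $\mathcal E$, so that $V(x)\ge\hat\xi_j^2$. Inequality (3) holds for arbitrary $q$, and we sum it along three trajectories.

1. From zero, apply $q^{\nu+j}(0)=1$ and no other input. Then $\hat\xi_j(2)=1$, so $\lambda_{\nu+j}(1-\gamma^2)\ge1$.
2. From zero, apply $q_2^i(0)=1$ for all $i\le\nu$ and no other input. This gives $\sum_{i\le\nu}\lambda_i\ge\gamma^2\nu^2\sum_j\lambda_{\nu+j}$. Hence some $i\le\nu$ has $\lambda_i\ge\gamma^2\nu^2/(1-\gamma^2)$.
3. From $e_i$, apply only $q_1^i(0)=c:=\gamma^2/(1-\gamma^2)$. This gives $V(e_i)\ge\lambda_i(\gamma^2(1+c)^2-c^2)=\lambda_i\gamma^2/(1-\gamma^2)$.

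Therefore $\rho^2\ge V(e_i)\ge\gamma^4\nu^2/(1-\gamma^2)^2$. ∎

Over fixed loops of the form (1), the bound $2n/(1-\gamma)$ is thus optimal up to an absolute constant for $\gamma\ge1/2$. In particular, the margin between the two uncertainty levels cannot be removed.
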